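# Pessimism Traps with Short Memories: The Power and Limits of Blind Subsidies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blum, Diana, Ravichandran, and Tolbert showed that a government can subsidize a community into the correct information cascade without knowing which action is correct. Their agents remember every earlier action. We ask how much of this memory is needed. Each of our agents is a selfish Bayesian who sees a binary signal of accuracy $p$ and the last $K$ actions, and who knows her position and a published calendar of subsidies. Let $T_K(\delta)$ be the length of the shortest calendar after which, with probability at least $1-\delta$, everyone acts correctly forever. Write $L=\log(1/\delta)$ and $\eta=\log(1/p)/\log(p/(1-p))$. For fixed $p$ and small $\delta$, one remembered action is not enough, while
$$T_2(\delta)=\Theta(\delta^{-\eta}L),\qquad T_3(\delta)=\Theta(L^{2+\eta}\log L),\qquad T_K(\delta)=L^{2+o(1)}\ \text{ for fixed }K\ge4 .$$
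The upper bounds come from a general method for converting a branching program into subsidies. The lower bound for $K=2$ is caused by incentives: a government that could dictate decision rules would finish exponentially sooner.

## 1 Introduction

Philosophers and economists have both observed that rational people can lead one another into a poor choice. Morton [15] describes *pessimism traps*, in which discouraging evidence leads people to modest goals, and those choices become discouraging evidence for others. Blum, Diana, Ravichandran, and Tolbert [5] model such a trap as an incorrect information cascade and remove it with a temporary subsidy. Their subsidy can even be *blind*: the government draws it at random, knowing neither the correct action nor what anyone has chosen.

That intervention relies on a perfect record. A subsidy of the right size makes an agent reveal her signal, and later agents add up all the signals ever revealed. A student deciding whether to attend college, however, may know the choices of only two or three older students. In such a community a revealed signal is soon forgotten. Subsidies can also do harm, since a few oversized ones in a row erase everything the community knew. It is therefore unclear whether any subsidy can give a forgetful community lasting and justified confidence.

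### 1.1 Our Contributions

We show that two remembered actions suffice, provided that agents know their positions and the subsidy calendar. The government first writes a *script*, which tells each agent whom to imitate as a function of her signal. Agents have no reason to obey it. We compute subsidies under which their selfish choices nevertheless leave the last agent at least as accurate as the script would.

We then determine how long the program must run. For binary signals, with $p$ and $K$ fixed and $\delta\to0$, the results are as follows. Here $\log^{(j)}$ is the $j$-fold logarithm.

| Memory | Length $T_K(\delta)$ of the shortest blind program |
|---|---|
| $K=1$ | none exists (essentially known [11, 14]) |
| $K=2$ | $\Theta(\delta^{-\eta}L)$ |
| $K=3$ | $\Theta(L^{2+\eta}\log L)$ |
| $K\ge4$ | $\Omega(L^2)$ and $O\big(L^2(\log^{(K-3)}L)^{\eta}\log^{(K-2)}L\big)$ |

To summarize, we contribute:

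1. A conversion of scripts into blind subsidies. Its guarantee survives if agents have stronger signals or see more actions than the government expects.
2. Bounds that are tight up to constants for $K=2,3$, and up to iterated-logarithmic factors for $K\ge4$.
3. An exponential separation, for $K=2$, between subsidizing agents and commanding them.

Section 2 gives the model. Section 3 constructs the subsidies, and Section 4 states the lower bounds. Complete proofs are in the appendices.

### 1.2 Related Work

Information cascades were introduced in [2, 4]. For one community with full memory, the blind lottery of [5] is shown to need $O(L^3)$ steps. Our calendar for $K=4$ is asymptotically shorter. Other remedies use agents who ignore the history [17], a planner who observes it [7, 19], or agents with mismatched priors [18].

The closest work on short memory is by Drakopoulos, Ozdaglar, and Tsitsiklis [11]. For signals with bounded likelihood ratios, they prove that *dictated* decision rules can achieve learning exactly when $K\ge2$. They also prove that learning fails in equilibrium for every $K$, even if agents care about their successors. Our results show that a published subsidy calendar lets selfish agents reach any desired accuracy, and they determine how fast.

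Several ingredients are borrowed. Testing for long runs with finite memory goes back to Cover [10] and Koplowitz [14]; see the survey [3]. Amplification by AND/OR formulas is classical [6, 21], and Brody and Verbin [8] use it to distinguish coins in small width. Comparing a Bayesian agent with an imitator is the improvement principle [1]. Our backward weights resemble the adjoint variables used to optimize tandem detectors [20]. Our potentials are in the spirit of those for local mass-moving problems [9, 12, 16]. The use of likelihood-ratio spread to limit finite memories originates with Hellman and Cover [13].

## 2 Preliminaries and Basic Model

### 2.1 Short-Memory Sequence Model

One of two actions, $A$ or $B$, is correct, each with prior probability $1/2$. We encode $A$ as $1$ and $B$ as $0$. Agent $t=1,2,\dots$ receives a signal $s_t\in\{0,1\}$. Given the world, signals are independent, and each is correct with probability $p\in(1/2,1)$. Put
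$$q=1-p,\qquad \lambda=\log(p/q),\qquad \eta=\log(1/p)/\lambda,$$
so that $p=e^{-\eta\lambda}$.

Let $Z_t$ be the action of agent $t$, with $Z_t=0$ for $t\le0$. The *window* at time $t$ is $W_t=(Z_{t-K+1},\dots,Z_t)$. Agent $t$ observes $W_{t-1}$ and $s_t$. She earns $R>0$ for the correct action, plus a subsidy $r_t$ if she chooses $A$. A negative $r_t$ is equivalent to a subsidy for $B$. She maximizes her expected reward and, as in [5], follows her signal when indifferent.

**Definition 1 (Calendar).** A calendar of length $T$ is a publicly known sequence $(r_t)$ with $r_t=0$ for $t>T$. It *succeeds* if every agent $t>T$ acts correctly. $T_K(\delta)$ is the least length of a calendar that succeeds with probability at least $1-\delta$.

For an event $E$ determined by finitely many signals, write
$$x(E)=\mathbb P[E\mid A],\qquad y(E)=\mathbb P[E\mid B],\qquad \ell(E)=\log\frac{x(E)}{y(E)} .$$
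Let $\alpha_t=y(Z_t=1)$ and $\beta_t=x(Z_t=0)$. Agent $t$ uses a rule that minimizes
$$(R-r_t)\alpha_t+(R+r_t)\beta_t. \tag{1}$$
Equivalently, she compares her posterior log-odds with the threshold $\theta_t=\log\frac{R-r_t}{R+r_t}$. She has only finitely many possible posteriors, so we may assume $|r_t|<R$.

Throughout, $c$ and $C$ are positive constants that depend only on $p$ and $K$ and may change from line to line.

### 2.2 On Our Modeling Choices

**Justification:** The terms of a government program are easy to publish, whereas other people's past choices are hard to observe. We therefore limit the memory of actions and keep the calendar public.

**Strengths:** The government observes nothing and sends no messages. A public lottery over subsidies, as in [5], is a mixture of calendars, so our lower bounds also cover lotteries of a fixed length.

**What this model misses:** Agents must know their positions. Several communities can share one calendar if each supplies one agent per period, but we do not treat the random arrivals of [5]. We also do not count mistakes made while the program is running.

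## 3 Scripted Subsidy

**Definition 2 (Script).** A script of length $n$ gives each $t\le n$ two pointers, $\pi_t(0)$ and $\pi_t(1)$. Each points to one of the $K$ preceding agents or to one of the constants $\mathbf 0,\mathbf 1$. The scripted actions are $Y_t=Y_{\pi_t(s_t)}$, where $Y_{\mathbf 0}=0$ and $Y_{\mathbf 1}=1$. The script's *error* is $y(Y_n=1)+x(Y_n=0)$.

To find $Y_n$, start at $n$ and follow pointers backward until reaching a constant. We subsidize $A$ at step $t$ to the extent that this backward walk is more likely to visit $t$ in world $A$ than in world $B$.

> **Algorithm 1: Turning a Script into Subsidies**
>
> 1. Set $x_n=y_n=1$. Set $x_j=y_j=0$ for every other agent or constant $j$.
> 2. For $t=n,n-1,\dots,1$:
>    - add $(p\,x_t,\ q\,y_t)$ to $(x_{\pi_t(1)},\,y_{\pi_t(1)})$;
>    - add $(q\,x_t,\ p\,y_t)$ to $(x_{\pi_t(0)},\,y_{\pi_t(0)})$.
> 3. Publish $r_t=R\,\dfrac{x_t-y_t}{x_t+y_t}$, with $r_t=0$ if $x_t=y_t=0$ or $t>n$.

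The guarantee extends beyond the basic model. Call a community of Bayesian agents *$(K,p)$-informed* if:

- each agent observes a fixed set of earlier actions that includes the last $K$;
- signals are independent given the world;
- each agent can turn her signal, possibly by randomizing, into a bit that is correct with probability $p$ in each world.

Ties may be broken arbitrarily. Every informative signal distribution meets the last condition for some $p>1/2$.

**Theorem 1.** *Apply Algorithm 1 to a script of length $n$ and error $\varepsilon$. In every $(K,p)$-informed community, $\alpha_t+\beta_t\le\varepsilon$ for all $t\ge n$.*

**Proof Sketch** Agent $t$ minimizes $y_t\alpha_t+x_t\beta_t$. By this measure she does at least as well as she would by imitating the agent her script names. When we add these inequalities, the terms of all agents before $n$ cancel. See Appendix A.1. $\square$

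**Theorem 2.** *Fix $p$ and $K\ge2$. For small $\delta$, there is a calendar that succeeds with probability at least $1-\delta$ in the basic model and has length*
$$O(\delta^{-\eta}L)\ \text{ if }K=2,\qquad O\big(L^2(\log^{(K-3)}L)^\eta\log^{(K-2)}L\big)\ \text{ if }K\ge3 .$$
*In any $(K,p)$-informed community, each agent after the end of this calendar errs with probability at most $\delta$.*

**Proof Sketch** The agents in each residue class modulo $K$ carry one register. With two registers, a script can alternate between searching for runs of ones and runs of zeros. With $K$ registers, it can evaluate an AND/OR formula of depth $K$. Once the subsidy ends, a unanimous window outweighs any signal, so the cascade is permanent. See Appendix A.2. $\square$

**Remark 1.** With $\delta/k$ in place of $\delta$, one calendar serves $k$ communities with different correct actions. The accuracy guarantee needs only lower bounds on their signal strengths and memories. The proofs also make no use of actions taken before the program begins. It can therefore be launched at a fixed date in a community that is already trapped with probability $\tau$, and it fails with probability at most $\delta/\tau$ conditional on that trap.

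## 4 Limits of Blind Subsidies

**Theorem 3.** *In the basic model, for fixed $p$ and all sufficiently small $\delta$:*

*(a) $T_1(\delta)=\infty$.*

*(b) $T_K(\delta)+1\ge \log^2\!\big(\tfrac1{2\delta}\big)\big/\big(4\lambda\log\tfrac1{2q}\big)$ for every $K$.*

*(c) $T_2(\delta)\ge c\,\delta^{-\eta}L$.*

*(d) $T_3(\delta)\ge c\,L^{2+\eta}\log L$.*

**Proof Sketch** Part (a) is a short induction. The remaining parts use three ideas.

**(1)** For each threshold $\theta$, we record the logarithm of the factor by which the window reduces the Bayes risk. Error $\delta$ requires an area of about $L^2$ under this curve, and each agent adds a bounded area. This gives (b).

**(2)** Because agents are selfish, the number of ones in a window determines its log-odds up to a constant. The $2^K$ windows therefore fall into only $K+1$ levels. For $K=2$, new evidence must travel through the single middle level, and it loses a factor $p$ in probability for each $\lambda$ that it travels. This gives (c).

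**(3)** For $K=3$, the two middle levels can move evidence together. To do so profitably they must separate by about $\log L$. This takes $\Omega(\log L)$ steps and adds only $O(L^{-\eta})$ to a suitably weighted area, which gives (d).

Appendices B–D contain the proofs. $\square$

**Remark 2 (The price of incentives).** Suppose $K=2$ and the government can dictate decision rules. As in [11], the window can then act as a four-state memory. Each agent overwrites one of two bits with an arbitrary function of both bits and her signal. Negations and XORs generate all permutations of the four states. One further step transfers a state to a neighboring state, conditionally on the signal if desired.

These operations evaluate a read-once formula of depth three in linear time. The state records the outermost gate on the current root-to-leaf path whose value is already settled, or that there is none. By Appendix A.2, dictated rules reach error $\delta$ in $O(L^{2+\eta}\log L)$ steps. Subsidies need $\Omega(e^{\eta L}L)$.

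## 5 Discussion and Implications

A blind subsidy needs very little memory to have a lasting effect, but the first few remembered actions matter greatly. The second makes rescue possible, and the third makes it exponentially faster. The fourth brings the duration within a factor $L^{o(1)}$ of the best possible for any memory.

For $K\ge4$, our bounds differ by an iterated-logarithmic factor. We conjecture that the upper bound is tight, but we have not proved this. It also remains open whether one calendar can serve several short-memory communities whose members arrive in random order.

## A Scripted Subsidy Proofs

### A.1 Proof of Theorem 1

Set $(\alpha_{\mathbf 1},\beta_{\mathbf 1})=(1,0)$ and $(\alpha_{\mathbf 0},\beta_{\mathbf 0})=(0,1)$. By (1), agent $t\le n$ minimizes $y_t\alpha_t+x_t\beta_t$.

One rule available to her is to form a bit $s$ of accuracy $p$ and copy the actual action of $\pi_t(s)$. Given the world, this bit is independent of all earlier actions. Hence
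$$y_t\alpha_t+x_t\beta_t\le y_t\big(q\,\alpha_{\pi_t(1)}+p\,\alpha_{\pi_t(0)}\big)+x_t\big(p\,\beta_{\pi_t(1)}+q\,\beta_{\pi_t(0)}\big).$$

Sum over $t\le n$. By step 2 of the algorithm, for each $j\ne n$ the coefficients of $\alpha_j$ and $\beta_j$ on the right total $y_j$ and $x_j$. Cancelling leaves
$$\alpha_n+\beta_n\le y_{\mathbf 1}+x_{\mathbf 0}.$$
The numbers $x_j$ and $y_j$ are the probabilities, in the two worlds, that the backward walk visits $j$. The right side is therefore $\varepsilon$.

An agent $t>n$ minimizes $\alpha_t+\beta_t$ and can copy her predecessor, so the bound persists. $\square$

### A.2 Proof of Theorem 2

**From small error to a permanent cascade.** Take a script of error at most $\varepsilon=\delta/K$. By Theorem 1, for $t\ge n+K$ the all-ones window has $x\ge1-K\varepsilon$ and $y\le\varepsilon$. For small $\delta$ its log-odds exceed $\lambda$. In the basic model, agent $t+1$ then plays $1$ on this window whatever her signal. The all-zeros window is symmetric.

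The calendar thus succeeds whenever agents $n+1,\dots,n+K$ are all correct, which has probability at least $1-K\varepsilon$. It remains to construct short scripts.

**Registers.** Consider programs on $K$ one-bit registers, initially zero, with instructions
$$U\leftarrow(s\,?\,V:V').$$
This instruction reads a fresh signal $s$ and stores $V$ if $s=1$ and $V'$ otherwise. Each of $V,V'$ is a register or a constant.

Let the agents $t\equiv j\pmod K$ carry register $j$. Every agent can point to the latest carrier of every register. A round of $K$ agents executes one instruction, with the other $K-1$ agents copying their own registers. A final agent copies the output. So $I$ instructions give a script of length $KI+1$.

**Two registers.** Set $V\leftarrow1$, repeat $V\leftarrow(s\,?\,V:U)$ a total of $m$ times, and set $U\leftarrow V$. This sets $U$ to $1$ if $m$ fresh signals are all ones, and otherwise leaves $U$ unchanged. Follow it with the symmetric routine for zeros, and call the pair an *$m$-cycle*.

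If both error probabilities of $U$ are at most $\gamma$ before an $m$-cycle, both are at most $(1-p^m)\gamma+q^m$ after it. For $m=1,\dots,m_*$ in turn, run $\lceil(\lambda+\log2)p^{-m}\rceil$ $m$-cycles. By induction, both errors after stage $m$ are at most
$$\tfrac12e^{-\lambda}\cdot2e^{-\lambda(m-1)}+(q/p)^m=2e^{-\lambda m}.$$
Take $m_*=\lceil\log(4/\varepsilon)/\lambda\rceil$. The number of instructions is $O(m_*p^{-m_*})=O(\delta^{-\eta}L)$.

**Evaluating formulas.** Let $\varphi$ be a read-once AND/OR formula of depth at most $d$ in fresh signals. Let $V,V'$ be constants or registers of index greater than $d$. We store $(\varphi\,?\,V:V')$ in register $U_d$, changing only $U_1,\dots,U_d$, as follows.

Suppose $\varphi=\bigwedge_i\varphi_i$. Set $U_d\leftarrow V$. Then, for each $i$, replace $U_d$ by $(\varphi_i\,?\,U_d:V')$. If $\varphi_i$ is a variable, this is one instruction. Otherwise, compute the value recursively in $U_{d-1}$ and copy it. OR gates are symmetric. Thus $K$ registers evaluate a formula of depth $K$ with a number of instructions linear in its size.

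**Small formulas.** Call $\varphi$ an *$(a,b)$-formula* if $y(\varphi=1)\le e^{-a}$ and $x(\varphi=0)\le e^{-b}$. Exchanging AND and OR exchanges $a$ and $b$.

For an integer $b\ge1$, let $m=\lceil\log(2eb)/\lambda\rceil$. Take the OR of $\lceil bp^{-m}\rceil$ ANDs, each of $m$ signals. Then $x(\varphi=0)\le e^{-b}$ and $y(\varphi=1)\le2b(q/p)^m\le1/e$. This is a $(1,b)$-formula of size $O(b^{1+\eta}\log2b)$.

Define $\omega_3(b)=b^\eta\log2b$ and $\omega_{d+1}(b)=\omega_d(\lceil\log2b\rceil)$. We claim that for $d\ge3$ and integers $1\le b\le a\le e^b$, there is an $(a,b)$-formula of depth $d$ and size $O(ab\,\omega_d(b))$.

- For $d=3$, take the AND of $a$ copies of a $(1,2b)$-formula, and use $ae^{-2b}\le e^{-b}$.
- For the step from $d$ to $d+1$, put $a'=\lceil\log2b\rceil\le b$. Induction and duality give an $(a',2b)$-formula of depth $d$ and size $O(a'b\,\omega_d(a'))$. Take the AND of $\lceil a/a'\rceil$ copies.

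Taking $d=K$ and $a=b=\lceil\log(2/\varepsilon)\rceil$ completes the proof. $\square$

## B Formulation by Risk Curves

We identify a window value $w$ with the event $\{W_t=w\}$, and we omit empty events. The log-odds of a disjoint union lie between the least and greatest log-odds of its parts.

The *risk curve* of a finite partition $\mathcal P$ is
$$G(\theta)=\sum_{E\in\mathcal P}\min\{x(E),e^\theta y(E)\}.$$
Coarsening $\mathcal P$ can only increase $G$. Moreover,
$$G\text{ is nondecreasing},\qquad e^{-\theta}G\text{ is nonincreasing},\qquad 0<G\le\min\{1,e^\theta\}. \tag{2}$$

For any $G$ satisfying (2), define
$$d^-(\theta)=\theta-\log G(\theta),\qquad d^+(\theta)=-\log G(\theta),\qquad d=\min\{d^-,d^+\}.$$
These functions are nonnegative and 1-Lipschitz. The function $d^-$ is nondecreasing, and $d^+$ is nonincreasing. Exchanging the two worlds replaces $G(\theta)$ by $e^\theta G(-\theta)$. This is the symmetry we use below.

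Let $G_t$ and $d_t$ correspond to the partition by $W_t$. If a calendar of length $T$ succeeds with probability at least $1-\delta$, then $G_{T+1}(0)\le\alpha_{T+1}+\beta_{T+1}\le2\delta$.

### B.1 Proof of Theorem 3(a) and (b)

**(a)** We show by induction that each event $E=\{Z_t=z\}$ satisfies $x(E)^{1+\eta}y(E)^{-\eta}\le q^{-\eta}$. If $E$ meets every possible value of $Z_{t-1}$, then $y(E)\ge q$ and the bound holds. Otherwise $E$ is an event $\{Z_{t-1}=z'\}$, possibly intersected with a value of $s_t$. Such an intersection multiplies the quantity by at most $p^{1+\eta}q^{-\eta}=1$.

Hence $\beta_t\le1/2$ implies $\alpha_t\ge q\,2^{-1-1/\eta}$, and the error is bounded away from zero.

**(b)** Refine the partition by $W_{t-1}$ according to $Z_t$. Only windows with $|\ell(w)-\theta_t|\le\lambda$ split, and their parts have log-odds $\ell(w)\pm\lambda$. So the risk curve changes only on $[\theta_t-2\lambda,\theta_t+2\lambda]$. There it remains at least $2qG_{t-1}$, because each part keeps at least a fraction $q$ of both probabilities.

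The partition by $W_t$ is coarser than this refinement. Therefore $\int d_t\le\int d_{t-1}+4\lambda\log\frac1{2q}$. Finally, $d_0=0$, and the Lipschitz property gives $\int d_{T+1}\ge d_{T+1}(0)^2\ge\log^2\frac1{2\delta}$. $\square$

### B.2 Counts Determine Beliefs

**Lemma 4.** *Let $w$ be a window at time $t$ that includes agent $i\ge1$. If $w$ records $Z_i=1$, then $\ell(w)\ge\theta_i-(K-1)\lambda$. If it records $Z_i=0$, then $\ell(w)\le\theta_i+(K-1)\lambda$. Consequently, if $K\le3$ and $w$ has at least as many ones as another window $w'$ at time $t$, then $\ell(w)\ge\ell(w')-4\lambda$.*

*Proof.* The window $W_t$ is a function of $(W_{i-1},s_i,\dots,s_t)$. If $Z_i=1$, the pair $(W_{i-1},s_i)$ has log-odds at least $\theta_i$. The remaining $t-i\le K-1$ signals change this by at most $(K-1)\lambda$. Taking a union proves the first claim, and the second is symmetric. For the last claim, if $w\ne w'$, some position holds $1$ in $w$ and $0$ in $w'$. $\square$

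From now on $K\in\{2,3\}$. The *class* $\mathcal C_j(t)$ is the event that $W_t$ has $j$ ones. An *atom* at time $t$ is a value of $(W_{t-1},s_t)$. Lemma 4 gives, for an atom $E$ and a nonempty class $\mathcal C_j(t-1)$,
$$\begin{aligned}\ell(E)&\ge\ell(\mathcal C_j(t-1))-5\lambda&&\text{if $E$ comes from a class of index at least }j,\\ \ell(E)&\le\ell(\mathcal C_j(t-1))+5\lambda&&\text{if $E$ comes from a class of index at most }j.\end{aligned} \tag{3}$$

Time $t$ has an *upward departure* if $\mathcal C_0(t-1)\cap\mathcal C_1(t)\neq\emptyset$. It has a *downward departure* if $\mathcal C_K(t-1)\cap\mathcal C_{K-1}(t)\ne\emptyset$. These are properties of the calendar and are not random.

Let $c_0=12\lambda+\log(1/q)$. A class $Q$ at time $t$ is *low* if $d_t^-(\ell(Q))\le c_0$, and *high* if $d_t^+(\ell(Q))\le c_0$.

**Lemma 5.** *The class $\mathcal C_0(t)$ is low. If $t$ has an upward departure, $\mathcal C_1(t)$ is also low. Symmetrically, $\mathcal C_K(t)$ is high, and so is $\mathcal C_{K-1}(t)$ at a downward departure.*

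*Proof.* If all windows at time $t$ have log-odds at least $\theta-a$, where $a\ge0$, then $d_t^-(\theta)\le a$. With Lemma 4, this proves the first claim.

Now suppose $t$ has an upward departure, and let $\ell_0=\ell(\mathcal C_0(t-1))$. Then $\theta_t\le\ell_0+\lambda$. There are two cases.

Suppose first that no atom passes from class 1 to class 0. Then $\mathcal C_0(t)\subseteq\{s_t=0\}$, so the windows outside $\mathcal C_0(t)$ have total $y$-mass at least $q$. Each has log-odds at least $\ell(\mathcal C_1(t))-4\lambda$. Hence $d_t^-(\ell(\mathcal C_1(t)))\le4\lambda+\log(1/q)$.

Otherwise, some window of $\mathcal C_1(t-1)$ can be followed by action $0$, so its log-odds are at most $\ell_0+2\lambda$. By Lemma 4, all atoms from classes 0 and 1 have log-odds at most $\ell_0+7\lambda$. Atoms passing from class 2 to class 1 play $0$, so theirs are at most $\theta_t$. Thus $\ell(\mathcal C_1(t))\le\ell_0+7\lambda$. By (3), all windows at time $t$ have log-odds at least $\ell_0-5\lambda$. Hence $d_t^-(\ell(\mathcal C_1(t)))\le12\lambda$. $\square$

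## C Details for Memory Two

We prove Theorem 3(c). Put $e_t=G_t(0)$. The *checkpoints* are $0$, $T+1$, and all departure times between them. Let $t_0<t_1$ be consecutive checkpoints.

By Lemma 5, every class at time $t_0$ is low or high. Since $d_{t_0}$ is 1-Lipschitz and $d_{t_0}(0)=\log(1/e_{t_0})$, every window $w$ at that time satisfies
$$|\ell(w)|\ge\log(1/e_{t_0})-c_0-4\lambda. \tag{4}$$

Until time $t_1-1$, a unanimous window stays unanimous. A mixed window can stay mixed in only one way, namely by alternating actions. Split $w$ according to the signals that matter along this path, and then according to $s_{t_1}$. This partitions $w$ into events that determine $W_{t_1}$ and have the following properties:

- each prescribes the values of some $j\le t_1-t_0$ new signals;
- at most four of them prescribe any given number $j$ of signals;
- at least one prescribes at most two signals.

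Suppose $\ell(w)\le0$; the other case is symmetric. One of these events can have positive log-odds only if $j\lambda>|\ell(w)|$. The total $x$-mass of such events is at most
$$4x(w)\sum_{j>|\ell(w)|/\lambda}p^j\le\frac4q\,x(w)\,e^{-\eta|\ell(w)|}.$$
Sum $\min\{x,y\}$ over all the events, for all $w$, and use (4). This gives
$$e_{t_1}\ge q^2e_{t_0},\qquad e_{t_1}\ge e_{t_0}-Ce_{t_0}^{1+\eta},$$
and also $e_{t_1}\ge e_{t_0}$ unless $\lambda(t_1-t_0)>\log(1/e_{t_0})-C$.

We have $e_0=1$ and $e_{T+1}\le2\delta$. Consider the last checkpoint with $e_t>4\delta/q^2$. The next checkpoint has $e_t>4\delta$. From then on, each interval between checkpoints lowers $e_t$ by at most $C\delta^{1+\eta}$, and lowers it only if the interval has length at least $cL$. The total decrease is at least $2\delta$, so there are at least $c\delta^{-\eta}$ such intervals. $\square$

## D Details for Memory Three

### D.1 Checkpoints and Pieces

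Fix a constant $g\ge14\lambda+\log(1+2/\eta)$, to be chosen in Appendix D.3. Time $t$ is *open* if both middle classes are nonempty and $\ell(\mathcal C_2(t))-\ell(\mathcal C_1(t))>g$. Otherwise it is *closed*. Define
$$\mathcal P_t=\begin{cases}\{\mathcal C_0,\mathcal C_1,\mathcal C_2,\mathcal C_3\}&\text{if $t$ is open},\\ \{\mathcal C_0,\ \mathcal C_1\cup\mathcal C_2,\ \mathcal C_3\}&\text{if $t$ is closed}.\end{cases}$$

The *left cells* of $\mathcal P_t$ are $\mathcal C_0(t)$ and, if $t$ is open and has an upward departure, $\mathcal C_1(t)$. *Right cells* are defined symmetrically. By Lemma 5, left cells are low and right cells are high.

A *reset* is a time that is closed or has a departure. At a reset, at most one cell is neither left nor right.

Define checkpoints starting from time $0$. An open checkpoint is followed by the next time step. A closed checkpoint is followed by the next reset. Every reset is therefore a checkpoint. Agents $T+1,T+2,T+3$ have threshold $0$, so Lemma 4 shows that $T+3$ is closed and hence is a checkpoint.

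Let $t_0<t_1$ be consecutive checkpoints and let $M\in\mathcal P_{t_0}$. For nonempty $E\subseteq M$, write
$$\xi=\frac{x(E)}{x(M)},\qquad \zeta=\frac{y(E)}{y(M)},\qquad h=\log\frac\xi\zeta=\ell(E)-\ell(M).$$
The *pieces* of $M$ are the nonempty sets $M\cap Q$ with $Q\in\mathcal P_{t_1}$. The windows in $M$ have log-odds within $g+8\lambda$ of one another, so every piece satisfies
$$|h|\le g+8\lambda+\lambda(t_1-t_0). \tag{5}$$

We also need bounds that do not depend on $t_1-t_0$. For a constant $J$, consider the conditions
$$\text{(W)}\ \ \max\{\xi,\zeta\}\le Je^{-\eta|h|/2},\qquad \text{(S}^-)\ \ \zeta\le Je^{\eta h},\qquad \text{(S}^+)\ \ \xi\le Je^{-\eta h}.$$

**Lemma 6.** *There is $J=J(p,g)$ such that every piece satisfies (W), every piece in a left cell satisfies (S⁻), and every piece in a right cell satisfies (S⁺).*

*Proof.* If $t_1=t_0+1$, then $h$ is bounded by (5), and the conditions hold. If $M$ is a unanimous class, it can split only at time $t_1$, so $h$ is again bounded.

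We may therefore assume that $M$ is the middle cell at a closed time and that $t_1\ge t_0+2$. Every time $i$ with $t_0<i<t_1$ is open and has no departure. In particular, $\mathcal C_1(i)\cup\mathcal C_2(i)\subseteq M$.

For $\sigma\in\{\eta/2,\eta\}$, define $N(E)=\zeta^{1+\sigma}\xi^{-\sigma}=\zeta e^{-\sigma h}$, with $N(\emptyset)=0$. We use three facts.

1. $N$ is convex and homogeneous of degree one in $(\xi,\zeta)$. It is therefore subadditive on disjoint unions.
2. Intersecting with a fresh signal value $0$ multiplies $N$ by $pe^{\sigma\lambda}=p^{1-\sigma/\eta}\le1$. For the value $1$, the factor is less than $q$.
3. If $E,E'$ are disjoint and $\ell(E')\ge\ell(E\cup E')+\log(1+1/\sigma)$, then $N(E\cup E')\le N(E)$. Indeed, the derivative of $N$ at $E\cup E'$ in the direction $(\xi',\zeta')$ of $E'$ is $e^{-\sigma h}\big((1+\sigma)\zeta'-\sigma e^{-h}\xi'\big)\le0$, where $h=h(E\cup E')$. Convexity gives the claim.

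For $j\in\{1,2\}$, let $S_j(i)$ be the sum of $N$ over the windows in $\mathcal C_j(i)$. At time $t_0+1$, the intersection of $M$ with any window has bounded $h$, and hence bounded $N$.

Now let $t_0+1<i<t_1$. Each window $w$ of $\mathcal C_j(i-1)$ has a part that stays in class $j$ and a part that exits. Either part may be empty. Let $X_j(i)$ be the sum of $N$ over the exiting parts.

*Arrivals do not increase $S_1$.* They come only from class 2. By two applications of (3), their log-odds are at least $\ell(\mathcal C_2(i))-10\lambda$. Since $i$ is open, this exceeds the log-odds of the receiving window by at least $g-14\lambda$. The receiving window therefore has a nonempty staying part, and fact 3 applies.

*The case $\sigma=\eta/2$.* Put $c_1=1-\sqrt p$. Fact 2 gives
$$N(\text{staying part})+c_1N(\text{exiting part})\le N(w). \tag{6}$$
Consequently,
$$S_1(i)+c_1X_1(i)\le S_1(i-1),\qquad S_2(i)+c_1X_2(i)\le S_2(i-1)+X_1(i).$$
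So $S_1$, $S_2$, $\sum_iX_1(i)$ and $\sum_iX_2(i)$ are all bounded. By subadditivity, $N(M\cap w)$ is bounded for every window $w$ at time $t_1-1$, including the unanimous ones. Facts 1 and 2 then bound $N$ on every piece. Together with the symmetric bound, this is (W).

*The case $\sigma=\eta$.* A staying part still has $N$ at most $N(w)$. If the exiting part goes to class 0, then it plays $0$, so when $w$ splits, the staying part has signal $1$. For such windows (6) still holds. Hence $S_1$ is bounded, and so is the total $N$ of the parts that exit to class 0. It follows that $N(M\cap w)$ is bounded for every window $w$ in class 0 or 1 at time $t_1-1$.

Left cells at time $t_1$ receive atoms only from these two classes. This is clear for $\mathcal C_0(t_1)$. At an upward departure, (3) gives $\theta_{t_1}\le\ell(\mathcal C_1(t_1-1))+5\lambda$. Since $t_1-1$ is open, all atoms from class 2 exceed this threshold and play $1$, so none enters $\mathcal C_1(t_1)$. This proves (S⁻), and (S⁺) is symmetric. $\square$

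### D.2 The Gain from One Cell

Put $\mu=2\eta+2$ and $\rho(a)=\min\{1,(1+a)/L\}^{\mu}$. For $G$ satisfying (2), let $\nu(\theta)=\rho(d(\theta))/G(\theta)$.

Let $M$ be a cell with at most four pieces, and write $\ell=\ell(M)$ and $D=d(\ell)$. Given a displacement $z_E\in\mathbb R$ for each piece $E$, define the oriented integrals
$$\Gamma_E=\int_0^{z_E}(\xi-\zeta e^z)\,\frac{\nu(\ell+z)}{\nu(\ell)}\,dz,\qquad \Gamma=\sum_E\Gamma_E .$$

**Lemma 7.** *Suppose all pieces satisfy (W). There is a constant $C_J$, depending only on $p$ and $J$, for which the following hold.*

*(a) $\Gamma\le C_J$.*

*(b) Let $C_J\le H\le D/2$. Suppose that each piece, with at most one exception, either has $z_E\le-H$ and satisfies (S⁻), or has $z_E\ge H$ and satisfies (S⁺). Then $\Gamma\le C_JH^{-\eta}$. If also $e^{|h|}\le H/C_J$ for every piece, then $\Gamma\le0$.*

*Proof.* In this proof, constants may depend on $J$. Let $\kappa(z)=G(\ell)/G(\ell+z)$. By (2), $\kappa$ is nonincreasing and $\kappa(z)\le\max\{1,e^{-z}\}$.

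The ratio $\nu(\ell+z)/\nu(\ell)$ equals $\kappa(z)\,\rho(d(\ell+z))/\rho(D)$. The factor $\rho(d(\ell+z))/\rho(D)$ is always at most $(1+|z|)^\mu$. It lies in $[2^{-\mu},2^\mu]$ when $|z|\le D/2$.

Only $z$ between $0$ and $h$ can contribute positively to $\Gamma_E$. Therefore (W) gives
$$\Gamma_E\le\max\{\xi,\zeta\}\,|h|(1+|h|)^\mu\le C\min\{1,|h|\}. \tag{7}$$
This proves (a).

For (b), let $\Sigma$ be the sum of $\xi+\zeta$ over the nonexceptional pieces. If $\Sigma\le1/2$, the exceptional piece has $|h|\le2\Sigma$. So by (7), it contributes at most $C\Sigma$ in all cases. It thus suffices to bound
$$\Gamma'_E=\Gamma_E+C(\xi+\zeta)$$
for each nonexceptional piece. Exchanging the worlds preserves $\Gamma_E$ and negates $z_E$ and $h$, so we may assume $z_E\le-H$.

If $h\le-H/4$, then (W) and the first inequality in (7) give $\Gamma'_E\le CH^{-\eta}$. This case cannot occur when $e^{|h|}\le H/4$.

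Now suppose $h>-H/4$, and put $\kappa_*=\kappa(-H/2)\ge1$. For $z\le-H/2$ we have $\zeta e^z\le\xi/2$. So the range $[z_E,-H/2]$ contributes at most $-c\,\xi H\kappa_*$. The range $[-H/2,0]$ contributes at most
$$C\zeta\int_{-\infty}^0\min\{1,e^z\kappa_*\}\,dz=C\zeta(1+\log\kappa_*).$$
For $H$ large enough, it follows that
$$\Gamma'_E\le C\zeta(1+\log\kappa_*)-c\,\xi H\kappa_* .$$

Since $1+\log\kappa_*\le\kappa_*$, the right side is nonpositive when $\zeta/\xi\le cH/C$. If it is positive, then $e^h\le C(1+\log\kappa_*)/(H\kappa_*)$, and (S⁻) yields
$$\Gamma'_E\le C(1+\log\kappa_*)^{1+\eta}(H\kappa_*)^{-\eta}\le CH^{-\eta}.\qquad\square$$

### D.3 Proof of Theorem 3(d)

A piece with $|h|\le5\lambda$ satisfies (W), (S⁻) and (S⁺) with $J_0=e^{5\lambda\eta}$. Choose $g$ so that also $g-5\lambda\ge e^{5\lambda}C_{J_0}$. Then take $J$ from Lemma 6, and let $L$ be large.

Define the potential
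$$F(G)=\int_{\mathbb R}\int_0^{d(\theta)}\rho(a)\,da\,d\theta,$$
and let $F_t$ be its value at the risk curve of $\mathcal P_t$. Then $F_0=0$.

At time $T+3$, the risk at $\theta=0$ is at most $y(\mathcal C_3)+1-x(\mathcal C_3)\le2\delta$. So $d\ge L/2$ on $[-L/4,L/4]$, and $F_{T+3}\ge cL^2$. It therefore suffices to prove that consecutive checkpoints satisfy
$$F_{t_1}-F_{t_0}\le C\,(t_1-t_0)\,\frac{L^{-\eta}}{\log L}. \tag{8}$$

**Linearizing.** Let $G^0$ and $G^1$ be the risk curves of $\mathcal P_{t_0}$ and $\mathcal P_{t_1}$. For $u\in(0,1)$, let $G^u=(1-u)G^0+uG^1$. This curve satisfies (2), and we mark its associated quantities with a superscript $u$. We have
$$G^0(\theta)-G^1(\theta)=\sum_{E=M\cap Q}\big(x(E)-e^\theta y(E)\big)\big(\mathbb 1_{\theta\ge\ell(M)}-\mathbb 1_{\theta\ge\ell(Q)}\big).$$
Give the piece $E=M\cap Q$ the displacement $z_E=\ell(Q)-\ell(M)$. Differentiating $F(G^u)$ in $u$ gives
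$$F_{t_1}-F_{t_0}=\int_0^1\!\!\int_{\mathbb R}(G^0-G^1)\,\nu^u\,d\theta\,du=\int_0^1\sum_{M\in\mathcal P_{t_0}}x(M)\,\nu^u(\ell(M))\,\Gamma^u(M)\,du. \tag{9}$$

Fix $u$ and $M$, and put $D=d^u(\ell(M))$. Clearly $G^0(\ell(M))\ge x(M)$. Some piece has $\xi\ge1/4$, and by (W) that piece also has $\zeta\ge c$. Hence $G^1(\ell(M))\ge c\,x(M)$. It follows that
$$x(M)\,\nu^u(\ell(M))\le C\rho(D).$$

**Small $D$.** Suppose $D<\sqrt L+2\log(1/u)$. By Lemma 7(a), all such terms together contribute to (9) at most
$$C\int_0^1\Big(\frac{1+\sqrt L+2\log(1/u)}L\Big)^{\mu}du\le CL^{-\eta-1}.$$
This is within the bound (8).

From now on, assume $D\ge\sqrt L+2\log(1/u)$. Since $G^u\ge uG^1\ge uG_{t_1}$, a left cell $Q$ satisfies
$$(d^u)^-(\ell(Q))\le c_0+\log(1/u)\le D/2 .$$
On the other hand, $(d^u)^-(\ell(M))\ge D$. The function $(d^u)^-$ is nondecreasing and 1-Lipschitz. So pieces in left cells have $z_E\le-D/2$. Symmetrically, pieces in right cells have $z_E\ge D/2$.

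**Large $D$, when $t_1$ is a reset.** All pieces but at most one lie in left or right cells. Apply Lemmas 6 and 7(b) with $H=D/2$. The term in (9) is at most
$$C\rho(D)D^{-\eta}\le CL^{-\eta}.$$
Moreover, the term is nonpositive unless some piece has $e^{|h|}>c\sqrt L$. By (5), this requires $t_1-t_0\ge c\log L$. So these terms also satisfy (8).

**Large $D$, when $t_1$ is not a reset.** In this case $t_1=t_0+1$, both times are open, and $t_1$ has no departure. Each cell $M$ is a single class, so (3) gives $|h|\le5\lambda$ for every piece. Take the exceptional piece to be the one that stays in its class. The unanimous classes have no other piece.

Let $M=\mathcal C_1(t_0)$. Its piece in class 0, if there is one, has $z_E\le-D/2$. The class $\mathcal C_1(t_1)$ consists of atoms from classes 1 and 2, so (3) gives $\ell(\mathcal C_1(t_1))\ge\ell(M)-5\lambda$. Since $t_1$ is open, the piece in class 2 has $z_E\ge g-5\lambda$.

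Lemma 7(b), applied with $J_0$ and $H=g-5\lambda\le D/2$, now gives $\Gamma^u(M)\le0$. The case $M=\mathcal C_2(t_0)$ is symmetric.

This proves (8). Summing over checkpoints gives $cL^2\le C(T+3)L^{-\eta}/\log L$, and hence $T\ge cL^{2+\eta}\log L$. $\square$
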